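\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{On Uniform Bernstein Inequalities and Exact Minimax Rates for Multivariate Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study classes of stochastic integrals and intensity models for multivariate point processes, with no restriction on how the compensator depends on the past. Both are governed by one combinatorial quantity, the largest number of leaves of a separating tree with a given budget. It yields a uniform Bernstein inequality that needs neither brackets nor a deterministic metric. For every class of intensities bounded away from zero and infinity, its logarithm is the exact order of the minimax Hellinger risk of prediction. In models of Cox type the same lower bound holds for estimators that see the whole path. As applications, we obtain rates for nonparametric maximum likelihood estimators, and show that in a convex model maximum likelihood is uniformly consistent as soon as any estimator is. For monotone intensities no estimator is.
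\end{abstract}

\begin{keyword}
Bernstein inequality \sep Hellinger process \sep Maximum likelihood \sep Minimax rate \sep Multivariate point process \sep Separating tree
\end{keyword}
\end{frontmatter}

\section{Introduction}

Uniform exponential inequalities are the main source of rates of convergence in nonparametric statistics. For independent observations it is well understood which rates are best possible; see Le Cam \cite{lc}, Birg\'e \cite{bi} and Yang and Barron \cite{yb}. We recall the form of the answer. If a class of densities is bounded away from zero and infinity and has metric entropy $H(\epsilon)\asymp\epsilon^{-p}$, then $n$ times the minimax squared Hellinger risk is of order
\begin{equation}\label{iid}
\inf_{\epsilon>0}\{H(\epsilon)+n\epsilon^2\}.
\end{equation}
A covering of the class provides an estimator, a packing provides a lower bound, and the two have comparable size. Under bracketing conditions, maximum likelihood attains (\ref{iid}) when $p<2$ \cite{bm,vb}.

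For point processes the Hellinger distance becomes random. Van de Geer \cite{v} and Nishiyama \cite{ni} extended the bracketing method to this case. Wang, Lin and Su \cite{wls} combined the Dol\'eans-Dade exponential with generic chaining, using deterministic metrics that dominate the predictable characteristics, and raised the question of maximum likelihood for dependent samples. These works give upper bounds. They leave open which quantity takes the place of (\ref{iid}) when the dependence on the past is arbitrary.

In discrete time, Rakhlin, Sridharan and Tewari \cite{rst} introduced sequential covering numbers and the sequential fat-shattering dimension. Block, Dagan and Rakhlin \cite{bdr} sharpened the resulting chaining bounds by means of fractional covers, and pointed out that a duality between packing and covering is missing in this theory. Sequential complexities give the regret of online prediction for polynomial entropies, in general up to logarithms \cite{rs,jpr}. Moreover, a lower bound for prediction does not apply to an estimator that sees the whole path, as maximum likelihood does. For such estimators Lattimore \cite{la} obtained lower bounds in linear and kernel regression, and \cite{th} studies the related problem of recovering conditional averages. The purpose of this paper is to supply the missing packing number and to deduce exact rates for arbitrary classes.

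Let $\mu$ be a multivariate point process on $(0,\infty)\times E$, defined on a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t),\PP)$, and let $\nu$ be its compensator \cite{js}. We allow $\nu(\{t\}\times E)>0$, so discrete time is included. For a measure $\rho$ we write $|\rho|$ for its total mass and $W*\rho$ for the integral of $W$ over the whole space. Let $\G$ be a nonempty class of measurable functions $E\to[0,1]$. To set measurability aside, we assume that $\G$ is finite or that $E$ is countable, for instance the rational points of a Euclidean space. In the second case $\G$ is arbitrary, and it is separable for pointwise convergence.

A \emph{separating tree} is a finite binary tree with the following labels. Each leaf carries a member of $\G$. Each internal node $v$ carries a point $x_v\in E$, a level $s_v$ and a margin $\gamma_v>0$, such that
\[
f(x_v)\le s_v\ \text{ on its left subtree},\qquad
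f(x_v)\ge s_v+\gamma_v\ \text{ on its right subtree}.
\]
At scale $\delta>0$, the \emph{cost} of a leaf is the sum of $1\vee(\delta/\gamma_v)^2$ over the nodes above it. Let $N(n,\delta)$ be the largest number of leaves of a separating tree in which every leaf costs at most $n$, and put
\begin{equation}\label{gam}
\Gamma(n,\delta)=\log\big(2N(n,\delta)\big),\qquad N(n)=N(n,1),\qquad \Gamma(n)=\Gamma(n,1).
\end{equation}
Thus $N(n)$ is the number of functions that can be told apart by adaptive threshold questions, when a question with margin $\gamma$ costs $\gamma^{-2}$ and the budget is $n$.

Let $\phi(t,x,y)$, $y\in[0,1]$, be predictable in $(\omega,t,x)$ and $1$-Lipschitz in $y$, with $|\phi|\le1$. Put $W^f(t,x)=\phi(t,x,f(x))$. The basic examples are $W^f=f$ and $W^f=f-f_0$.

\begin{theorem}\label{T1}
There is a universal constant $C$ such that, if $|\nu|\le n$ with $n\ge1$, then for all $K\ge1$ and $u>0$,
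\begin{equation}\label{bern}
\PP\Big(\sup_{f\in\G}\Big[W^f*(\mu-\nu)-\frac{(W^f)^2*\nu}{K}\Big]>C\int_0^K\Gamma(n,\delta)\,d\delta+CKu\Big)\le e^{-u}.
\end{equation}
Conversely, for every $\G$ and $0<\delta\le K$ there are $\mu$ and $\phi$ as above for which the expectation of the supremum is at least $\frac{\delta}{40}\log N(n/32,\delta)$.
\end{theorem}

By monotone convergence, (\ref{bern}) also holds for countable classes on an arbitrary mark space.

We next turn to the statistical problem. Fix $0<a<1$, suppose that the members of $\G$ take values in $[a,1]$, and let $0\in B\subset[0,1]$. Consider the model
\begin{equation}\label{model}
\nu(dt,dx)=\lambda(t,x)\,\kappa(dt,dx),\qquad \lambda(t,x)=f(x)\,U(t,x)^\beta,
\end{equation}
with unknown $f\in\G$ and $\beta\in B$. The exposure $\kappa$ is a predictable random measure with $|\kappa|\le n$, the covariate $U$ is a predictable function with values in $[a,1/a]$, and one observes $(\mu,\kappa,U)$. Nothing else is assumed about the law of $\kappa$ and $U$.

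For $B=\{0\}$ this is Aalen's multiplicative intensity model \cite{aa}. For example, a counting process with intensity $Y_tf(Z_t)$ corresponds to $\kappa=Y_t\,dt\,\varepsilon_{Z_t}(dx)$, where $\varepsilon$ denotes a point mass. For $B=[0,1]$ it is a Cox model \cite{ag} with baseline $f$ and one time-dependent covariate.

The loss of an estimator $\hat\lambda\ge0$ is
\[
h(\hat\lambda,\lambda)=\big(\sqrt{\hat\lambda}-\sqrt\lambda\big)^2*\kappa .
\]
When $\kappa$ is continuous in time, this is twice the terminal value of the Hellinger process. Let $R_n(\G,B)=\inf_{\hat\lambda}\sup\EE h(\hat\lambda,\lambda)$, where the supremum is over all processes satisfying (\ref{model}). Let $R_n^p(\G,B)$ be the same quantity for predictable estimators, which use only the past.

\begin{theorem}\label{T2}
There are $c,C>0$, depending only on $a$, such that the following hold for every class $\G$ and every $n\ge1$.

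{\rm (i)} $c\,\Gamma(n)\le 1+R_n^p(\G,\{0\})\le C\,\Gamma(n)$.

{\rm (ii)} Put $b_n=\log\min\{\#B,n+1\}$. If $\{0,1\}\subset B$, then
\[
c\,\Gamma(n)\le 1+R_n(\G,B)\le 1+R_n^p(\G,B)\le C\big(\Gamma(n)+b_n\big).
\]
\end{theorem}

The term $b_n$ is bounded if $B$ is finite. It is $O(\Gamma(n))$ if $\G$ contains a nondegenerate segment, as one sees by bisecting the segment. In both cases $\Gamma(n)$ is the exact rate, with no growth or regularity condition, and seeing the whole path gains only a constant factor over prediction.

Both theorems are proved in Section 2. The main step is Lemma \ref{cover}, which turns the packing number (\ref{gam}) into a predictable randomized cover without any logarithmic loss. Section 3 treats maximum likelihood, convex models and monotone intensities.

\section{Proofs of Theorems \ref{T1} and \ref{T2}}

Clearly $\Gamma(n,\delta)$ is nondecreasing in $n$ and nonincreasing in $\delta$. Moreover,
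\begin{equation}\label{sub}
\Gamma(n+n',\delta)\le\Gamma(n,\delta)+\Gamma(n',\delta),\qquad \Gamma(n,\delta)\le\Gamma(n/\delta^2).
\end{equation}
For the first inequality, cut each path at the node where the accumulated cost first exceeds $n$, and replace that node by a leaf below it. The remaining tree has at most $N(n,\delta)$ leaves, and each cut node has at most $2N(n',\delta)$ leaves below it. The second follows from the definition, since margins are at most $1$. Every node costs at least $1$, so $\log2\le\Gamma(n,\delta)\le2n$ for $n\ge1$.

Fix $n\ge1$ and $\delta>0$, and put $D=\Gamma(n,\delta)$ and $\epsilon=\delta\sqrt{2D/n}$. For $V\subset\G$ define
\[
\Phi(V)=\sup\sum_{\text{leaves}}\exp\Big(-\frac{2D}{n}\,\text{cost}\Big),
\]
where the supremum is over separating trees with leaves in $V$, and $\Phi(\emptyset)=0$. The function $\Phi$ is monotone and at least $1$ on nonempty sets. It is continuous along increasing unions, because trees are finite. By (\ref{sub}), a tree has at most $e^{kD}/2$ leaves of cost at most $kn$. Hence
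\begin{equation}\label{total}
\Phi(\G)\le\tfrac12\sum_{k\ge1}e^{kD-2(k-1)D}\le e^D.
\end{equation}
Joining two trees under a new root gives, for $0<\gamma\le\delta$,
\begin{equation}\label{join}
\Phi\big(V\cap\{f(x)\le s\}\big)+\Phi\big(V\cap\{f(x)>s+\gamma\}\big)\le e^{\epsilon^2/\gamma^2}\Phi(V).
\end{equation}
Call a nonempty set $V$ \emph{stable} if $\Phi(V')^2+\Phi(V\setminus V')^2\ge\Phi(V)^2$ for all $V'\subset V$.

\begin{lemma}\label{stable}
Every nonempty $V\subset\G$ has a finite partition into stable sets $V'$ with $\sum\Phi(V')^2\le\Phi(V)^2$. For every stable $V$ there is $g_V:E\to[0,1]$ such that the sets
\[
V(x,\pm,j)=\{f\in V:\ \pm(f(x)-g_V(x))>2^j\epsilon\}
\]
satisfy $\Phi(V(x,\pm,j))\le2^{2-j}\Phi(V)$ for all $x$ and all integers $j\ge0$ with $2^j\epsilon\le\delta$.
\end{lemma}

\begin{proof}
Split unstable pieces repeatedly. Each split creates two nonempty pieces and lowers $\sum\Phi^2$. There can never be more than $\Phi(V)^2$ pieces, so the procedure ends.

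Let $V$ be stable and fix $x$. Put
\[
A^-(s)=\frac{\Phi(V\cap\{f(x)\le s\})}{\Phi(V)},\qquad A^+(s)=\frac{\Phi(V\cap\{f(x)>s\})}{\Phi(V)},
\]
and $g_V(x)=\inf\{s:A^+(s)\le A^-(s)\}$. Stability gives $A^-\ge(A^-)^2\ge1-(A^+)^2$. So (\ref{join}) implies
\begin{equation}\label{rec}
A^+(s+\gamma)\le A^+(s)^2+2\epsilon^2/\gamma^2,\qquad \epsilon\le\gamma\le\delta .
\end{equation}
The claim is trivial for $j\le2$. For larger $j$, take $s>g_V(x)$ and put $a_j=A^+(s+2^j\epsilon)$. Since $a_2\le A^-(s)$, (\ref{join}) gives $a_2\le\frac12e^{1/16}\le\frac9{16}$. By (\ref{rec}), $a_{j+1}\le a_j^2+2\cdot4^{-j}$. Thus $a_3\le0.45$ and $a_4\le\frac14$. Induction now gives $a_j\le2^{2-j}$, because $18\cdot4^{-j}\le2^{1-j}$ for $j\ge4$. Letting $s\downarrow g_V(x)$ proves the claim for the sign $+$. The same argument with $A^-(s-2^j\epsilon)$ and $s\uparrow g_V(x)$ proves it for the sign $-$.
\end{proof}

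\begin{lemma}\label{cover}
Let $\rho_1,\rho_2,\dots$ be measures on $E$ of mass at most $3$, only finitely many of them nonzero. There is a law $\Pi$ on sequences $\xi=(g_1,g_2,\dots)$, drawn from a fixed countable family of functions $E\to[0,1]$, with two properties. The law of $(g_1,\dots,g_i)$ is a measurable function of $\rho_1,\dots,\rho_{i-1}$. For every $f\in\G$, with $c_0=2^{-16}$,
\begin{equation}\label{cov}
\int\exp\Big(-c_0\sum_i\int1\wedge\frac{(f-g_i)^2}{\delta^2}\,d\rho_i\Big)\Pi(d\xi)
\ge\exp\Big(-3D-\frac Dn\sum_i|\rho_i|\Big).
\end{equation}
\end{lemma}

\begin{proof}
Fix a partition as in Lemma \ref{stable} for each nonempty set. To \emph{refine} a set means to choose one of its pieces $V'$ with probability proportional to $\Phi(V')^2$. Put $w=D/(60n)\le1/30$.

We define a Markov chain of stable sets. Obtain $V_1$ by refining $\G$. Given $V_i$, select $(x,\pm,j)$, $j\ge0$, with probability $w2^{-j}\rho_i(dx)$ for each sign. The total probability is $4w|\rho_i|<1$. If a triple is selected and $V_i(x,\pm,j)$ is nonempty, refine that set to obtain $V_{i+1}$. Otherwise let $V_{i+1}=V_i$. Only countably many sets can occur. Let $\Pi$ be the law of the sequence $g_i=g_{V_i}$.

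Fix $f$ and put $\psi(V)=1_{\{f\in V\}}\Phi(V)^{-3}\le1$. When a set $V$ containing $f$ is refined, the piece $V'$ containing $f$ has probability at least $\Phi(V')^2/\Phi(V)^2$. The mean of $\psi$ after refining is therefore at least $\psi(V)$. In particular, $\psi(V_1)$ has mean at least $e^{-3D}$ by (\ref{total}).

Suppose that $f\in V_i$. Put $d(x)=\delta\wedge|f(x)-g_i(x)|$ and $l_i=\delta^{-2}\int d^2\,d\rho_i\le3$. If $d(x)>\epsilon$, choose $j\ge0$ with $2^j\epsilon<d(x)\le2^{j+1}\epsilon$. For the appropriate sign, $f\in V_i(x,\pm,j)$, and Lemma \ref{stable} gives
\[
2^{-j}\psi\big(V_i(x,\pm,j)\big)\ge2^{2j-6}\psi(V_i)\ge\frac{d(x)^2}{256\,\epsilon^2}\,\psi(V_i).
\]
If $d(x)\le\epsilon$, then $d(x)^2/(256\epsilon^2)\le1$. Since $w\delta^2/\epsilon^2=1/120$ and $5w|\rho_i|\le\frac12$, the conditional mean of $\psi(V_{i+1})$ is at least
\[
\psi(V_i)\Big(1-5w|\rho_i|+\frac{l_i}{30720}\Big)\ge\psi(V_i)\exp\Big(c_0l_i-\frac{D|\rho_i|}{n}\Big).
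\]
This bound is trivial if $f\notin V_i$. Hence $\psi(V_{i+1})\exp\sum_{k\le i}(D|\rho_k|/n-c_0l_k)$ is a submartingale for the chain, and (\ref{cov}) follows from $\psi\le1$.
\end{proof}

We now transfer the cover to continuous time. For predictable $H$ with $|H|\le1$, put
\[
\M(H)_t=\exp\big(H*(\mu-\nu)_t-H^2*\nu_t\big),
\]
where the subscript means integration over $(0,t]\times E$. This process is a supermartingale. Indeed, with $A=(e^H-1)*\nu$ and $\mathcal E$ the Dol\'eans-Dade exponential, $e^{H*\mu}/\mathcal E(A)$ is a positive local martingale \cite[Section II.2]{js}. Both $\mathcal E(A)e^{-A}$ and $(e^H-1-H-H^2)*\nu$ are nonincreasing in time.

Let $\rho$ be an adapted finite random measure with $\rho(\{t\}\times E)\le2$. Put
\[
\sigma_0=0,\qquad\sigma_i=\inf\{t:\rho((\sigma_{i-1},t]\times E)\ge1\},\qquad I_i=(\sigma_{i-1},\sigma_i].
\]
Apply Lemma \ref{cover} pathwise to $\rho_i=\rho(I_i\times\cdot)$. Each fixed sequence $\xi$ defines a predictable function $g^\xi$, equal to $g_i(x)$ for $t\in I_i$. Suppose that $H^\xi$ is predictable, that $|H^\xi|\le1$, and that on $I_i$ it depends on $\xi$ only through $g_i$. Then
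\begin{equation}\label{mix}
\EE\int\M(H^\xi)_\infty\,\Pi(d\xi)\le1 .
\end{equation}
Indeed, the law of $(g_1,\dots,g_i)$ is $\mathcal F_{\sigma_{i-1}}$-measurable. So $\int\M(H^\xi)_{\sigma_i}\Pi(d\xi)$ is a supermartingale in $i$, and Fatou's lemma applies. The same holds for a finite product of such laws $\Pi$.

\begin{proof}[Proof of Theorem \ref{T1}, upper bound]
Take $\rho=\mu+\nu$ and $\delta_k=2^{-k}K$, $k\ge0$. Let $\Pi_k$ be the cover at scale $\delta_k$. Given sequences $\xi_0,\dots,\xi_m$, put $G_k(t,x)=\phi(t,x,g^{\xi_k}(t,x))$, $\Delta_0=G_0$ and
\[
\Delta_k=(G_k-G_{k-1})\,1\{|G_l-G_{l-1}|\le3\delta_l\text{ for }1\le l\le k\}.
\]
These functions are predictable and do not involve $f$, and $|\Delta_k|\le3\delta_k$. By (\ref{mix}),
\[
S_k=\int\M\big(\Delta_k/(3\delta_k)\big)_\infty\,d(\Pi_0\otimes\dots\otimes\Pi_k)
\]
has expectation at most $1$.

Fix $f$ and a sample point. Write $W=W^f$ and $e_k=1\wedge(f-g^{\xi_k})^2/\delta_k^2$. We have $|W-G_k|\le\delta_k\sqrt{e_k}$ if $e_k<1$ or $k=0$. It follows that
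\begin{gather}
\Delta_0^2\le2W^2+2\delta_0^2e_0,\qquad \Delta_k^2\le9\delta_k^2(e_k+e_{k-1})\quad(k\ge1),\label{links}\\
\Big|W-\sum_{k=0}^m\Delta_k\Big|\le\delta_m+8\sum_{k=1}^m\delta_ke_k.\label{rest}
\end{gather}
To check (\ref{rest}), let $l$ be the first index in $\{1,\dots,m\}$ with $e_l=1$. No truncation occurs before $l$, so the left side is at most $\delta_{l-1}+\sum_{k\ge l}3\delta_k=8\delta_l$. If there is no such index, it is at most $\delta_m$.

Let $Q_k$ have density proportional to $\exp(-c_0\,e_k*\rho)$ with respect to $\Pi_k$. By (\ref{cov}), its relative entropy satisfies
\begin{equation}\label{gibbs}
\mathrm{KL}(Q_k|\Pi_k)+c_0\int e_k*\rho\,dQ_k\le J_k:=\Gamma(n,\delta_k)(3+|\rho|/n).
\end{equation}
Put $Q=Q_0\otimes\dots\otimes Q_m$. The inequality $\int X\,dQ\le\mathrm{KL}(Q|\Pi)+\log\int e^Xd\Pi$, applied to the first $k+1$ coordinates, gives
\[
\int\Delta_k*(\mu-\nu)\,dQ\le\frac1{3\delta_k}\int\Delta_k^2*\nu\,dQ+3\delta_k\Big(\sum_{l\le k}J_l+\log S_k\Big).
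\]
Sum over $k$, and bound the remainder by integrating (\ref{rest}) against $\rho$ and $Q$. Using (\ref{links}) and (\ref{gibbs}) and letting $m\to\infty$, we obtain
\[
W*(\mu-\nu)-\frac{W^2*\nu}K\le C\sum_{k\ge0}\delta_k\big(J_k+\log^+S_k\big).
\]
The right side does not depend on $f$.

Apply Markov's inequality to each $S_k$ and to $\M(1)_\infty$. With probability at least $1-e^{-u}$, we have $|\mu|\le2n+u+1$ and $\log S_k\le u+k+2$ for all $k$. On this event $J_k\le7\Gamma(n,\delta_k)+2u$. Finally,
\[
K\log2\le\sum_{k\ge0}\delta_k\Gamma(n,\delta_k)\le2\int_0^K\Gamma(n,\delta)\,d\delta ,
\]
and (\ref{bern}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}, upper bounds]
Constants now depend on $a$. Take $\delta=1$ and the observable measure $\rho=\mu+a^2\kappa$. Since $a^2\kappa\le\nu$, we have $\rho(\{t\}\times E)\le2$. Let $B_n\subset B$ be a $1/n$-net with $\log\#B_n\le b_n$. Let $\Pi'$ be the product of the cover $\Pi$ and the uniform law on $B_n$. To $(\xi,\beta')$ attach the intensity $p=g^\xi U^{\beta'}$, and put
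\[
L_i(p)=\int_{I_i\times E}\big(p^2\,d\kappa-2p\,d\mu\big),\qquad L=\sum_iL_i .
\]
Then $L(p)-L(\lambda)=(p-\lambda)^2*\kappa-2(p-\lambda)*(\mu-\nu)$.

Let $\eta>0$ be a small constant, and let $\Pi'_i$ have density proportional to $\exp(-\eta\sum_{l<i}L_l(p))$ with respect to $\Pi'$. For $t\in I_i$, let $\hat\lambda(t,x)$ and $v(t,x)$ be the mean and variance of $p(t,x)$ under $\Pi'_i$. Both are predictable and observable.

The variable $Y=L_i(p)-L_i(\hat\lambda)$ has $\Pi_i'$-mean $\int_{I_i\times E}v\,d\kappa$, and
\[
|Y|\le C\int_{I_i\times E}|p-\hat\lambda|\,d\rho .
\]
As $|\rho_i|\le3$, it is bounded, and its second moment is at most $C\int_{I_i\times E}v\,d\rho$. We use $e^{-y}\le1-y+y^2$ for $|y|\le1$ and multiply over $i$. For $X=\int e^{-\eta(L(p)-L(\lambda))}d\Pi'$ this gives
\[
\log X\le-\eta\big(L(\hat\lambda)-L(\lambda)\big)-\eta\,v*\kappa+C\eta^2\,v*\rho .
\]
By predictability, $\EE\,v*\rho\le C\,\EE\,v*\kappa$. So for small $\eta$,
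\begin{equation}\label{up}
\EE\log X\le-\eta\,\EE\,(\hat\lambda-\lambda)^2*\kappa .
\end{equation}

Next take $H=-2\eta(p-\lambda)$. For small $\eta$ we have $|H|\le1$ and
\[
e^{-\eta(L(p)-L(\lambda))}\M(H)_\infty\ge\exp\big(-2\eta(p-\lambda)^2*\kappa\big).
\]
If $\beta'$ is the point of $B_n$ nearest to $\beta$, then $(p-\lambda)^2*\kappa\le C+C(f-g^\xi)^2*\rho$. Choose $\eta$ with $C\eta\le c_0$. The Cauchy--Schwarz inequality and (\ref{cov}) give
\[
X\int\M(H)_\infty\,d\Pi'\ge\exp\Big(-2\big[1+b_n+\Gamma(n)(3+|\rho|/n)\big]\Big).
\]
By (\ref{mix}), Jensen's inequality and $\EE|\rho|\le Cn$, we get $\EE\log X\ge-C(\Gamma(n)+b_n)$. Together with (\ref{up}) and $h(\hat\lambda,\lambda)\le a^{-2}(\hat\lambda-\lambda)^2*\kappa$, this proves both upper bounds.
\end{proof}

The lower bounds all come from one experiment. It descends a tree in such a way that the movements of the exposure reveal no more information, up to a constant, than is paid for in prediction error.

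\begin{lemma}\label{exp}
Consider a binary tree with $N$ leaves and a point $x_v\in E$ at each internal node $v$. For each leaf $\theta$ below $v$ let a rate $r_v(\theta)\in[a,1]$ be given. Suppose that the rates on the right of $v$ exceed those on the left by at least $\gamma_v$, and that $\sum\gamma_v^{-2}\le n/8$ along each path.

Then, on one filtered space, there are laws $\PP_\theta$, a point process $\mu$, a predictable node $v_t$ and a stopping time $\sigma\le n$ with the following properties. Put $\kappa=1_{\{t\le\sigma\}}dt\,\varepsilon_{x_{v_t}}(dx)$ and $r_t=r_{v_t}(\theta)$. Let $\theta$ be uniform, and let $\bar r_t$ be the posterior mean of $r_t$ given the strict past. The compensator of $\mu$ is $r\kappa$ under $\PP_\theta$ and $\bar r\kappa$ under $\bar\PP=N^{-1}\sum_\theta\PP_\theta$. Under the joint law,
\[
\V:=\EE\int_0^\sigma(r_t-\bar r_t)^2dt\ge\frac a5\log N .
\]
\end{lemma}

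\begin{proof}
Start at the root. A \emph{round} at $v$ lasts for time $\gamma_v^{-2}$, during which points with mark $x_v$ arrive at rate $r_v(\theta)$. At its end, call the child with the larger posterior probability the favourite, with a fixed rule for ties. If $\theta$ is below the favourite, move to that child with probability $\frac12$. If no move is made, play another round at $v$. Stop at the time $\sigma$ when a leaf is reached, or at time $n$ if that comes first. The filtration is generated by the points and the moves. The compensator under $\bar\PP$ is obtained by projecting $r\kappa$ on this filtration.

Under $\bar\PP$, each round ends in a move with conditional probability at least $\frac14$. Without the cutoff at $n$, the expected duration is therefore at most $4\cdot n/8$. So a leaf is reached by time $n$ with probability at least $\frac12$, and that leaf is $\theta$. The mutual information $I$ between $\theta$ and the observations thus satisfies $I\ge\frac12\log N$.

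By Bayes' formula, $I$ is the sum of a contribution from the points and one from each completed round. The points contribute
\[
\EE\int_0^\sigma\big(r\log(r/\bar r)-r+\bar r\big)dt\le\V/a .
\]
Let $p_t$ be the posterior probability of the left child during a round, and let $p$ be its value just before the decision to move. Given $\theta$, the probability of a move is $0$ or $\frac12$. Its posterior mean lies in $[\frac14,\frac12]$ and its posterior variance is $p(1-p)/4$. Bounding relative entropy by the chi-square divergence, we see that the decision contributes at most $\frac43p(1-p)$.

During the round, the posterior variance of $r_t$ is at least $\gamma_v^2p_t(1-p_t)$, and $p_t(1-p_t)$ is a supermartingale. It is known at the start of a round whether it will be completed. If so, the conditional expectation of $p(1-p)$ is at most that of $\int(r-\bar r)^2dt$ over the round. Summing over rounds gives $I\le(1/a+4/3)\V$, and the claim follows.
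\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}, lower bounds]
Apply Lemma \ref{exp} to a tree attaining $N(n/8)$, with leaves $f_\theta$ and rates $r_v(\theta)=f_\theta(x_v)$. By (\ref{sub}),
\[
\V\ge\frac a5\Big(\frac{\Gamma(n)}8-\log2\Big).
\]
For (i) we may assume $\hat\lambda\le1$, and then $(\sqrt{\hat\lambda}-\sqrt r)^2\ge(\hat\lambda-r)^2/4$. Among predictable estimators, $\bar r$ minimizes the Bayes risk for squared error. Hence $R_n^p(\G,\{0\})\ge\V/4$.

For (ii), fix any $f_*\in\G$ and put $U(t,x)=\bar r_t/f_*(x)\in[a,1/a]$. Each $\PP_\theta$ belongs to the model (\ref{model}) with parameter $(f_\theta,0)$. Their mixture $\bar\PP$ also belongs to the model, with parameter $(f_*,1)$. For every estimator, predictable or not, twice its maximal risk is therefore at least
\[
\EE\big[h(\hat\lambda,r)+h(\hat\lambda,\bar r)\big]\ge\tfrac12\EE\,h(r,\bar r)\ge\V/8.\qedhere
\]
\end{proof}

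\begin{proof}[Proof of Theorem \ref{T1}, converse]
Take a tree attaining $N(n/32,\delta)$, and put
\[
\chi_v(y)=\min\{(y-s_v)^+,\gamma_v,\delta\},\qquad r_v(\theta)=\frac12+\frac{\chi_v(f_\theta(x_v))}{2\delta}.
\]
Lemma \ref{exp} applies with $a=\frac12$ and margins $(\gamma_v\wedge\delta)/(2\delta)$. Work under $\bar\PP$, so that $\nu=\bar r\kappa$. For $t\le\sigma$ take $\phi(t,x,y)=\frac14[\chi_{v_t}(y)-\delta(2\bar r_t-1)]$, and take $\phi=0$ afterwards. Then $W^{f_\theta}=\frac\delta2(r-\bar r)$ on the support of $\kappa$. The expected supremum is at least the expected value at $f_\theta$ under the joint law, which is at least
\[
\frac\delta2\V-\frac{\delta^2}{4K}\V\ge\frac\delta4\V\ge\frac{\delta}{40}\log N(n/32,\delta).\qedhere
\]
\end{proof}

\begin{remark}\label{credit}
Separating trees were used by Mendelson and Vershynin \cite{mv} to bound ordinary entropy. For $\{0,1\}$-valued classes, $N(n)$ is the thicket shatter function of Bhaskar \cite{bh}. Covers built from randomly timed corrections come from \cite{ab,bdr}, and stable sets are in the spirit of the irreducible classes of \cite{gg}. We also use chaining through relative entropy \cite{au} and the standard truncation of chains \cite{t}. The new ingredients are the margin-dependent cost and Lemma \ref{stable}. Together they make a large correction lower $\Phi$ enough to pay for specifying its time.
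\end{remark}

\begin{remark}\label{dim}
Let $d_\epsilon$ be the largest depth of a complete separating tree with margins at least $\epsilon$. This is the sequential fat-shattering dimension of \cite{rst}. For $0<\epsilon\le1$,
\begin{equation}\label{fat}
d_\epsilon\wedge\lfloor n\epsilon^2\rfloor\le\log_2N(n)\le n\epsilon^2+d_\epsilon\log_2(n+1).
\end{equation}
The left inequality is clear. For the right one, consider a tree of depth at most $k$, with at most $m$ margins below $\epsilon$ on each path, whose leaves form a class of dimension at most $d$. It has at most $2^m(k+1)^d$ leaves. This follows by induction on $k$, because a root of margin at least $\epsilon$ has a side of dimension at most $d-1$.

The dimension cannot replace $\Gamma$ in Theorem \ref{T2}. The subsets of a $d$-point set and the subsets of size at most $d$ of an infinite set have the same $d_\epsilon$. For $n\ge2d$, however, $\Gamma(n)$ has order $d$ for the first class and $d\log(n/d)$ for the second.
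\end{remark}

\section{Applications}

We begin with time series. For an adapted sequence $(Y_k)$, take $\mu=\sum_{k\le n}\varepsilon_{(k,Y_k)}$. Then
\[
f*(\mu-\nu)=\sum_{k=1}^n\big(f(Y_k)-\EE[f(Y_k)|\mathcal F_{k-1}]\big),
\]
and Theorem \ref{T1} applies without stationarity or mixing.

Next consider maximum likelihood in the model (\ref{model}). Put $\ell(\lambda')=(\log\lambda')*\mu-\lambda'*\kappa$. This is the partial log-likelihood when $\kappa$ is continuous in time. Up to a constant, it is also the log-likelihood in models of transition densities, where the mark is $(Y_{k-1},Y_k)$. We call $\hat\lambda=\hat fU^{\hat\beta}$ a maximum likelihood estimator if it maximizes $\ell$ over the model to within $1$.

\begin{theorem}\label{mle}
There is $C$, depending only on $a$, such that every maximum likelihood estimator satisfies
\[
\PP\Big(h(\hat\lambda,\lambda)>C\Big[\int_0^1\Gamma(n,\delta)\,d\delta+b_n+u\Big]\Big)\le e^{-u},\qquad u>0 .
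\]
If $\Gamma(n)\asymp n^\alpha$ with $0<\alpha<\frac12$, its risk is $O(n^\alpha)$. This is the minimax rate when $\{0,1\}\subset B$.
\end{theorem}

\begin{proof}
Since $\lambda'-\lambda-\lambda\log(\lambda'/\lambda)\ge(\sqrt{\lambda'}-\sqrt\lambda)^2$, we have
\begin{equation}\label{basic}
h(\hat\lambda,\lambda)\le1+\log(\hat\lambda/\lambda)*(\mu-\nu).
\end{equation}
For each $\beta'\in B_n$, apply Theorem \ref{T1} with mass bound $n/a$ and
\[
\phi=\frac a3\log\frac{(y\vee a)U^{\beta'}}{\lambda}.
\]
For $\lambda'=f'U^{\beta'}$ we have $\log^2(\lambda'/\lambda)*\nu\le Ch(\lambda',\lambda)$. Take $K$ to be a large constant, and use (\ref{sub}) and $\int_0^K\Gamma\le K\int_0^1\Gamma$. With probability at least $1-e^{-u}/2$, for all such $\lambda'$,
\[
\log(\lambda'/\lambda)*(\mu-\nu)\le\tfrac14h(\lambda',\lambda)+C\Big[\int_0^1\Gamma(n,\delta)\,d\delta+b_n+u\Big].
\]
Take $f'=\hat f$ and $\beta'$ nearest to $\hat\beta$. Then $h(\lambda',\lambda)\le2h(\hat\lambda,\lambda)+C$, and the two stochastic integrals differ by at most $C(|\mu|+|\nu|)/n$. This difference is at most $C(1+u)$ with probability at least $1-e^{-u}/2$. Now (\ref{basic}) gives the first assertion. The others follow from $\Gamma(n,\delta)\le\Gamma(n/\delta^2)$ and Theorem \ref{T2}.
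\end{proof}

In the rest of the paper $B=\{0\}$, and we write $R_n(\G)=R_n(\G,\{0\})$. For convex classes, $\Gamma$ decides consistency even without the parameter $\beta$.

\begin{theorem}\label{convex}
Let $\G$ be convex. The following are equivalent:

{\rm (a)} some estimator is uniformly consistent, that is, $R_n(\G)=o(n)$;

{\rm (b)} maximum likelihood estimators have maximal risk $o(n)$;

{\rm (c)} $\Gamma(n)=o(n)$;

{\rm (d)} $d_\epsilon<\infty$ for every $\epsilon>0$.
\end{theorem}

The proof uses Horstein's feedback scheme \cite{ho}, in which the exposure is always placed at the posterior median. Here the rule for $\kappa$ is known and depends only on past points.

\begin{lemma}\label{hor}
Let $m\ge1$ and $M\ge m^2$. Suppose that $\G$ contains $f_*$ and $f_\theta$, $\theta\in\{0,\dots,M\}^m$, and that $E$ contains points $x_{ij}$, $1\le i\le m$, $1\le j\le M$. Assume that $f_\theta(x_{ij})$ depends on $\theta$ only through $\theta_i$, and that
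\[
\big|f_\theta(x_{ij})-f_*(x_{ij})-\tau\,\mathrm{sgn}(j-\theta_i-\tfrac12)\big|\le\eta,
\]
where $\tau\ne0$, $\eta\le|\tau|/2$ and $n\eta^2\le a$. Then $R_n(\G)\ge c\min\{n\tau^2,m\log M\}$, with $c$ depending only on $a$.
\end{lemma}

\begin{proof}
Use $m$ consecutive blocks of duration $t_0=\min\{n/m,\,a\log M/(8\tau^2)\}$. Divide each into steps of equal length $s\le a^2/n$. Within block $i$, let $\Lambda_k$ be the current likelihood ratio of that block for $\theta_i=k$ against $f_*$. Let $\bar\Lambda$ be the average of $\Lambda_0,\dots,\Lambda_M$. During each step, expose at unit rate a point $x=x_{ij}$ for which
\[
\Big|\sum_k\Lambda_k\,\mathrm{sgn}(j-k-\tfrac12)\Big|\le\max_k\Lambda_k .
\]
Such a $j\in\{1,\dots,M\}$ is found next to the sign change of the sum.

Let $z_k$ be the value of $f_\theta(x)-f_*(x)$ for $\theta_i=k$, so that $|\tau|/2\le|z_k|\le1\wedge2|\tau|$. Under the law $\PP_*$ of $f_*$, one step multiplies $\Lambda_k\Lambda_l$ by a factor with conditional mean $\exp(sz_kz_l/f_*(x))$. Thus $\EE_*\Lambda_k^2\le e^{4\tau^2t/a}$ at time $t$ of the block. By the choice of $x$,
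\[
\Big(\frac1{M+1}\sum_k\Lambda_kz_k\Big)^2\le\frac{2\tau^2}{(M+1)^2}\sum_k\Lambda_k^2+2\eta^2\bar\Lambda^2 .
\]
Using $e^y\le1+y+y^2$ for $|y|\le1$, we see that the step increases $\EE_*\bar\Lambda^2$ by at most
\[
\frac{2s\tau^2}{aM}e^{4\tau^2t/a}+s\Big(\frac{2\eta^2}a+\frac s{a^2}\Big)\EE_*\bar\Lambda^2 .
\]
At the end of the block, therefore, $\EE_*\bar\Lambda^2\le e^{3t_0/n}(1+M^{-1/2})$. The blocks are independent under $\PP_*$. So the uniform mixture $\bar\PP$ of the laws of the $f_\theta$ satisfies $\EE_*(d\bar\PP/d\PP_*)^2\le e^4$.

On every path, $h(f_\theta,f_*)\ge\Delta:=mt_0\tau^2/16$ for all $\theta$. Let $A=\{h(\hat\lambda,f_*)\ge\Delta/4\}$. Outside $A$ we have $h(\hat\lambda,f_\theta)\ge\Delta/4$ for all $\theta$. Since $\bar\PP(A)\le e^2\PP_*(A)^{1/2}$, either $\PP_*(A)\ge e^{-4}/4$ or $\bar\PP(A^c)\ge\frac12$. In both cases the maximal risk is at least $c\Delta$.
\end{proof}

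\begin{proof}[Proof of Theorem \ref{convex}]
By (\ref{fat}), (d) implies (c). By Theorem \ref{mle}, (\ref{sub}) and dominated convergence, (c) implies (b). Clearly (b) implies (a).

Suppose that $d_\epsilon=\infty$ for some $\epsilon$. We extract thresholds by the argument of Shelah and Hodges, as presented in \cite{al}. It rests on the following fact, proved there. If the internal nodes of a sufficiently deep complete binary tree are coloured with a fixed number of colours, then some embedded complete subtree of any prescribed depth is monochromatic.

Each interval $[s_v,s_v+\epsilon]$ contains one of finitely many intervals $[s-\epsilon/4,s+\epsilon/4]$. So there are arbitrarily deep trees in which the same $s$ serves at every node. Starting from such a tree, repeat the following step. Choose a leaf $f'_i$ of the current tree. Pass to a deep subtree at whose nodes $f'_i$ stays on one side of $s$, and let $x'_i$ be the point at its root. Then pass to the child whose leaves lie on the other side of $s$ at $x'_i$. This produces arbitrarily long sequences with
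\[
|f'_i(x'_j)-f'_j(x'_i)|\ge\epsilon/4,\qquad i<j .
\]
Let $\eta>0$ and $M$ be given. By Ramsey's theorem there is a subsequence, indexed by $0,\dots,2M$, and there are numbers $y,y'$ with $|y-y'|\ge\epsilon/4$, such that
\[
|f'_i(x'_j)-y|\le\eta/2,\qquad |f'_j(x'_i)-y'|\le\eta/2,\qquad i<j.
\]
Put $f_\theta=f'_{2\theta}$, $x_{1j}=x'_{2j-1}$ and $f_*=(f_0+f_M)/2$. By convexity $f_*\in\G$. For small $\eta$, Lemma \ref{hor} applies with $m=1$ and $\tau=(y-y')/2$. Taking $M$ large gives $R_n(\G)\ge cn\epsilon^2$ for every $n$, so (a) fails.
\end{proof}

As an example, let $E=\mathbb Q\cap[0,1]$ and let $\G_\infty$ be the class of nondecreasing functions $E\to[\frac12,1]$. For deterministic exposure, bracketing gives maximum likelihood the risk $O(n^{1/3})$ \cite{v,vb}. For $0<q<\infty$, let $\G_q$ be the subclass with modulus of continuity $\omega(z)=(\log(e/z))^{-1/q}$. With predictable exposure, every exponent between $\frac13$ and $1$ occurs.

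\begin{theorem}\label{mono}
As $n\to\infty$, $R_n(\G_\infty)\asymp n$ and $R_n(\G_q)\asymp n^{(1+q)/(3+q)}$. For $q<1$ maximum likelihood attains this rate.
\end{theorem}

\begin{proof}
The class $\G_\infty$ is convex, and binary search among step functions shows that $d_{1/2}=\infty$. The preceding proof gives $R_n(\G_\infty)\ge cn$, and the upper bound is trivial.

In what follows constants depend on $q$. Record $\lfloor f/\epsilon\rfloor$ on a grid of about $\exp(\epsilon^{-q})$ equally spaced points. By monotonicity there are at most $\exp(C\epsilon^{-1-q})$ records. Members of $\G_q$ with the same record differ by at most $3\epsilon$ everywhere. In a tree of budget $n$, the leaves with a given record therefore span a subtree with at most $9n\epsilon^2$ branchings on each path. Thus $\Gamma(n)\le C(\epsilon^{-1-q}+n\epsilon^2)$. Take $\epsilon=n^{-1/(3+q)}$ and apply Theorem \ref{T2}(i), and Theorem \ref{mle} with (\ref{sub}), to get the upper bounds.

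For the lower bound put $m=\lceil n^{1/(3+q)}\rceil$, $M=\lceil\exp(m^q)\rceil$, $w=1/(m(M+1))$ and $x_{ij}=(i-1)/m+jw$. Let $f_\theta$ start at $\frac12$, rise linearly by $2\tau$ on each interval $[x_{i,\theta_i},x_{i,\theta_i+1}]$, and be constant elsewhere. Over a distance $z$ it rises by at most $2\tau\min\{z/w,\,mz+2\}$.

We have $\omega(z)\ge cz$ and $\omega(w)\ge c/m$. For $z\le w$ we also have $\omega(z)\ge\omega(w)\omega(z/w)$. Hence $f_\theta\in\G_q$ if $\tau=c'/m$ with $c'$ small. Let $f_*$ be the average of $f_{(0,\dots,0)}$ and $f_{(M,\dots,M)}$. For large $n$, Lemma \ref{hor} applies with $\eta=0$ and gives $R_n(\G_q)\ge c\min\{n/m^2,m^{1+q}\}$.
\end{proof}

\begin{remark}
Neither the parameter $\beta$ in Theorem \ref{T2}(ii) nor convexity in Theorem \ref{convex} can be dropped. Let $\G$ consist of the step functions $\frac12+\frac121_{\{x>\theta\}}$, so that $\Gamma(n)\asymp n$. Choose $\hat f\in\G$ to minimize $\big|\hat f*\kappa-|\mu|\big|$ to within $1$. Since $\G$ is totally ordered,
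\[
h(\hat f,f)\le|(\hat f-f)*\kappa|\le2\big||\mu|-|\nu|\big|+1 ,
\]
and so $R_n(\G)\le2\sqrt n+1$.

We have not determined the exact order of $R_n(\G,\{0\})$ for every class, nor treated intensities that approach zero. Also, up to an additive term $O(K)$, the two halves of Theorem \ref{T1} agree within a factor $C(1+\log n)$ for every class, because $\int_0^K\Gamma(n,\delta)\,d\delta\le(3+\log n)\sup_{\delta\le K}\delta\,\Gamma(n,\delta)$. They agree within a constant when $K$ is fixed and $\Gamma(n)\asymp n^\alpha$ with $\alpha<\frac12$. Closing this gap in general remains open.
\end{remark}

\end{document}
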